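\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,comma]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}

\newcommand{\cX}{\mathcal X}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\EE}[1]{\mathbb E\left[#1\right]}
\newcommand{\Prob}[1]{\mathbb P\left(#1\right)}

\title{A Short Proof of the Regret Bound for Markov Decision Processes
with Adversarially Chosen Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit online learning in uniformly mixing Markov decision processes whose
transitions and losses are both chosen by an adversary. Abbasi-Yadkori, Bartlett
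and Szepesv\'ari bounded the expected regret of their \textsc{SD-MDP} algorithm
by $(4+2\tau^2)\sqrt{T\log|\Pi|}+\log|\Pi|$, where $T$ is the horizon, $\Pi$ the
policy class and $\tau$ the mixing time. We give a short, self-contained proof.
It conditions on the last round in which the algorithm drew a policy, and
otherwise needs only the usual potential argument for exponential weights. For
the same algorithm and under the same assumptions, it gives the smaller bound
$(3+\tau)\sqrt{T\log|\Pi|}$.
\end{abstract}

\section{Notation}

The sets $\cX$ of states and $\cA$ of actions are finite. A policy $\pi$ assigns
a distribution $\pi(\cdot|x)$ over actions to each state. A transition model $m$
assigns a distribution $m(\cdot|x,a)$ over states to each state--action pair.
Together they give the stochastic matrix $P(\pi,m)$ with entries
$\sum_a\pi(a|x)m(y|x,a)$. Distributions are row vectors and logarithms are
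natural. If $d,d'$ are distributions on a finite set and $f$ takes values in
$[0,1]$, then
\begin{equation}
\label{eq:tv}
\ip{d-d'}{f}=\ip{d-d'}{f-\tfrac12}\le\tfrac12\norm{d-d'}_1 .
\end{equation}

\section{Introduction}

A learner plays the following game for $T$ rounds, starting from a given state
$x_1$. Before play begins, an oblivious adversary fixes transition models
$m_1,\dots,m_T$ and loss functions $\ell_1,\dots,\ell_T:\cX\times\cA\to[0,1]$.
In round $t$ the learner selects a policy $\pi_t$ from a finite class $\Pi$,
plays $a_t\sim\pi_t(\cdot|x_t)$, pays $\ell_t(x_t,a_t)$ and moves to
$x_{t+1}\sim m_t(\cdot|x_t,a_t)$. It is then shown $m_t$ and $\ell_t$. Its aim is
to pay little more than it would have paid by using the best policy in $\Pi$
throughout.

\citet{EKM09} obtained $O(\sqrt T)$ regret for a fixed, known, mixing transition
model. \citet[Theorem~2]{ABS13} obtained this rate for adversarial models, by
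running the Shrinking Dartboard (\textsc{SD}) algorithm of \citet{GVW10} on
$\Pi$; see also \citet{ABKSS13}. Their proof imports the regret and switching
guarantees of \textsc{SD} and a perturbation lemma for policies. It then bounds
the distance between the policies of different rounds, and unrolls a recursion
for a doubly indexed family of state distributions.

Later work on related problems uses a reduction to experts with switching costs
\citep{KV05}. Examples are \citet{ELNS20} for deterministic changing transitions,
and \citet{CT21} and \citet{ZLZ22} for fixed transitions. \citet{KPJVL26} study
lazy exponential weights under a bounded-influence condition. The argument
closest to ours is that of \citet[Theorem~8]{NII26} for deterministic control
systems. They show that a lazy sampler preserves the exponential weights
distribution and bound its expected number of switches. They then cut the horizon
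at the switches and sum a geometrically decaying error over each piece. This
route can be adapted to the present problem, where it would also give a bound
linear in $\tau$.

In this paper we fix one round and ask when the policy now in use was drawn. The
joint law of that time and that policy is a telescoping product. The product
identifies the law of the policy, a fact due to \citet{GVW10} that is usually
proved by a separate induction. Conditioning on the same two variables bounds the
loss of the round. So one lemma handles both the lazy sampling and the states. It
needs no induction, no distance between policies, no recursion for state
distributions and no partition of the horizon. The algorithm, the potential
argument and the idea that a switch is forgotten at a geometric rate all come
from earlier work. Our contribution is the shorter derivation.

\section{Online MDP Problems}

Write $(x_t^\pi,a_t^\pi)$ for the state and action in round $t$ of a player who
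starts at $x_1$ and always uses $\pi$, and put
\[
c_t(\pi)=\EE{\ell_t(x_t^\pi,a_t^\pi)}\in[0,1],
\qquad L_T(\pi)=\sum_{t=1}^T c_t(\pi).
\]
The numbers $c_t(\pi)$ are not random, and the learner can compute them at the
end of round $t$. The regret against $\pi$ is
$R_T(\pi)=\sum_{t=1}^T\big(\ell_t(x_t,a_t)-\ell_t(x_t^\pi,a_t^\pi)\big)$, so
\[
\EE{R_T(\pi)}=\sum_{t=1}^T\EE{\ell_t(x_t,a_t)}-L_T(\pi).
\]
We make the same assumption on the models as \citet{ABS13}.

\begin{ass}[Uniform Mixing]
\label{ass:mix}
For some $\tau>0$, the inequality
\[
\norm{dP(\pi,m_t)-d'P(\pi,m_t)}_1\le e^{-1/\tau}\norm{d-d'}_1
\]
holds for every round $t$, every deterministic policy $\pi$ and all state
distributions $d,d'$.
\end{ass}

The inequality then holds for randomized $\pi$ too, as noted by \citet{NGSA10}.
Indeed, $P(\pi,m_t)$ is the average of $P(\sigma,m_t)$ over deterministic
policies $\sigma$ sampled by $\sigma(x)\sim\pi(\cdot|x)$, and the norm is convex.

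\subsection{Full Information Algorithms}

For a learning rate $\eta$, the exponential weights at the start of round $t$ are
\[
w_t(\pi)=(1-\eta)^{c_1(\pi)+\dots+c_{t-1}(\pi)},\qquad
W_t=\sum_{\pi\in\Pi}w_t(\pi),\qquad q_t=w_t/W_t .
\]
The next bound and its proof are classical \citep{LW94,FS97}.

\begin{lem}
\label{lem:ewa}
If $0<\eta\le1/2$, then for every $\pi\in\Pi$,
\[
\sum_{t=1}^T\ip{q_t}{c_t}\le L_T(\pi)+\eta T+\frac{\log|\Pi|}{\eta}.
\]
\end{lem}
\begin{proof}
By convexity, $(1-\eta)^c\le1-\eta c$ for $c\in[0,1]$. Hence
$W_{t+1}/W_t\le1-\eta\ip{q_t}{c_t}\le e^{-\eta\ip{q_t}{c_t}}$, and
\[
(1-\eta)^{L_T(\pi)}\le W_{T+1}\le|\Pi|\,e^{-\eta\sum_{t=1}^T\ip{q_t}{c_t}} .
\]
Take logarithms, and use $-\log(1-\eta)\le\eta+\eta^2$ and $L_T(\pi)\le T$.
\end{proof}

Figure~\ref{fig:alg} shows the \textsc{SD-MDP} algorithm of \citet{ABS13}; our
$w_t(\pi)$ is their $w_{\pi,t-1}$. In each round the algorithm either
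\emph{keeps} its policy or makes a \emph{draw}. A draw counts as such even if it
returns the previous policy.

\begin{figure}[ht]
\centering
\fbox{\parbox{0.88\textwidth}{
Set $\eta=\min\{\sqrt{\log|\Pi|/T},\,1/2\}$. In rounds $t=1,\dots,T$:
\begin{enumerate}
\item If $t\ge2$, then with probability $w_t(\pi_{t-1})/w_{t-1}(\pi_{t-1})$
\emph{keep} the policy: $\pi_t=\pi_{t-1}$.
\item If $t=1$ or the policy was not kept, \emph{draw} $\pi_t$ afresh from $q_t$.
\item Play $a_t\sim\pi_t(\cdot|x_t)$, observe $m_t$ and $\ell_t$, and compute
$c_t$ and $w_{t+1}$.
\end{enumerate}}}
\caption{The \textsc{SD-MDP} algorithm}
\label{fig:alg}
\end{figure}

The weights are not random, and steps 1 and 2 never look at the learner's states
or actions. We may therefore regard all keeps and draws as made before the game
starts. Given their outcomes, the learner's state is a Markov chain with
transition matrices $P(\pi_t,m_t)$.

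\subsection{Analysis of the \textsc{SD-MDP} Algorithm}

\begin{thm}
\label{thm:main}
Under Assumption~\ref{ass:mix}, for every $\pi\in\Pi$, \textsc{SD-MDP} satisfies
\[
\EE{R_T(\pi)}\le(3+\tau)\sqrt{T\log|\Pi|}
\le(4+2\tau^2)\sqrt{T\log|\Pi|}+\log|\Pi| .
\]
\end{thm}

The last expression is the bound in Theorem~2 of \citet{ABS13}.

\subsubsection{Bounding $\EE{\ell_t(x_t,a_t)}$}

\begin{lem}
\label{lem:round}
In every round $t$, we have $\EE{\ell_t(x_t,a_t)}\le\ip{q_t}{c_t}+(1+\tau)\eta$.
\end{lem}
\begin{proof}
Let $r_s$ be the probability of a draw in round $s$. A policy is always kept with
probability at least $1-\eta$, so $r_s\le\eta$ for $s\ge2$.

Let $S$ be the last of the rounds $1,\dots,t$ in which a draw is made. The event
$\{S=s,\ \pi_t=\pi\}$ says that there is a draw in round $s$, that it returns
$\pi$, and that $\pi$ is kept in rounds $s+1,\dots,t$. Thus
\[
\Prob{S=s,\ \pi_t=\pi}
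=r_s\,\frac{w_s(\pi)}{W_s}\prod_{k=s+1}^{t}\frac{w_k(\pi)}{w_{k-1}(\pi)}
=\frac{r_s}{W_s}\,w_t(\pi).
\]
Summing over $s$ shows that the law of $\pi_t$ is proportional to $w_t$, so it is
$q_t$.

Now condition on the same event, and compare the conditional law of the learner's
state with the law of the state of the player who always uses $\pi$. In round $s$
these laws are at $\ell_1$-distance at most $2$, and they coincide if $s=1$. Both
are then multiplied by $P(\pi,m_s)\cdots P(\pi,m_{t-1})$, which by
Assumption~\ref{ass:mix} multiplies their distance by at most $e^{-(t-s)/\tau}$.
Both players use $\pi$ in round $t$, so \eqref{eq:tv} with
$f(x)=\sum_a\pi(a|x)\ell_t(x,a)$ gives
\[
\EE{\ell_t(x_t,a_t)\mid S=s,\ \pi_t=\pi}
\le c_t(\pi)+e^{-(t-s)/\tau}\,\mathbb I_{\{s\ge2\}} .
\]
Average this, using $\pi_t\sim q_t$ and $\Prob{S=s}\le r_s\le\eta$ for $s\ge2$:
\[
\EE{\ell_t(x_t,a_t)}\le\ip{q_t}{c_t}+\eta\sum_{k\ge0}e^{-k/\tau}.
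\]
The series is at most $1+\int_0^\infty e^{-u/\tau}\,du=1+\tau$.
\end{proof}

\subsubsection{Bounding $\EE{R_T(\pi)}$}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $|\Pi|=1$, the expected regret is zero. If $\log|\Pi|\ge T/4$, then
$R_T(\pi)\le T\le2\sqrt{T\log|\Pi|}$. Otherwise
$\eta=\sqrt{\log|\Pi|/T}\in(0,1/2)$. Summing Lemma~\ref{lem:round} over $t$ and
applying Lemma~\ref{lem:ewa}, we get
\[
\EE{R_T(\pi)}\le\frac{\log|\Pi|}{\eta}+(2+\tau)\eta T=(3+\tau)\sqrt{T\log|\Pi|}.
\]
The second inequality of the theorem follows from $\tau\le1+\tau^2$.
\end{proof}

The proof of the main theorem is now complete. The covering argument of
\citet[Corollary~7]{ABS13} carries the bound over to infinite classes. Let
$\norm{\pi-\pi'}_{\infty,1}=\max_x\sum_a|\pi(a|x)-\pi'(a|x)|$.

\begin{cor}
Let $\cC$ be a finite $\epsilon$-cover, in the norm $\norm{\cdot}_{\infty,1}$, of
an arbitrary policy class $\Pi$. Under Assumption~\ref{ass:mix}, for every
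$\pi\in\Pi$, \textsc{SD-MDP} run on $\cC$ satisfies\footnote{In \citet{ABS13} the
approximation term is stated as $\tau T\epsilon$. Ours is no larger when
$\tau\ge2$, and the term cannot tend to zero with $\tau$. With a single state,
Assumption~\ref{ass:mix} holds for every $\tau>0$, yet a one-element cover can
lose $\epsilon/2$ per round against a policy that it covers.}
\[
\EE{R_T(\pi)}\le(3+\tau)\sqrt{T\log|\cC|}+(1+\tau/2)\,T\epsilon .
\]
\end{cor}
\begin{proof}
Choose $\pi'\in\cC$ within $\epsilon$ of $\pi$, and let $\delta_t$ be the
$\ell_1$-distance between the laws of $x_t^\pi$ and $x_t^{\pi'}$. Corresponding
rows of $P(\pi,m_t)$ and $P(\pi',m_t)$ are within $\epsilon$ in $\ell_1$, so
$\delta_{t+1}\le e^{-1/\tau}\delta_t+\epsilon$. As $\delta_1=0$, this gives
$\delta_t\le(1+\tau)\epsilon$. Applying \eqref{eq:tv} once to states and once to
actions, we get $c_t(\pi')-c_t(\pi)\le(\delta_t+\epsilon)/2\le(1+\tau/2)\epsilon$.
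Sum over $t$ and add the bound of Theorem~\ref{thm:main} for $\pi'$.
\end{proof}

\end{document}
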